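# Group Excess Risk of High-Dimensional Logistic Regression: One Estimator Attains the Cramér–Rao Bound for Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian linear regression, least squares attains the Cramér–Rao bound for every group at once, within or outside the training population. In logistic regression with $d$ parameters and $N$ examples, maximum likelihood can lose this property once $d^2$ exceeds $N$, because errors in parameters that a group never uses bias its predictions. We show that this loss is avoidable. For every design with bounded logits and leverage at most $c/\log^4 N$, a polynomial-time relative of constant-stepsize SGD attains the Cramér–Rao bound of every group up to a factor $1+o(1)$. The algorithm is not told the groups, the features need not be random, and $d$ can be of order $N/\log^4 N$. The main step converts logistic data into a Gaussian observation of the true parameter, up to a total variation error of $N^{-4}$. We also prove that no estimator has such a guarantee at leverage $(\log N)^{-0.49}$, so the threshold is polylogarithmic. For overparameterized models, we obtain a group excess risk bound in terms of the group's own eigenspectrum.

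## 1 Introduction

Most risk bounds for stochastic gradient descent (SGD) concern an average over the population. Subramonian, Sagun, Chang and Sun [1] ask instead how a model trained on everyone performs on one group, which may be a subset of the population (*intra-population*) or lie outside it (*extra-population*). Building on [2], they study linear regression, and they propose logistic regression as a next step. Their motivating application, screening job candidates, has binary outcomes.

Binary outcomes bring a new source of harm. Suppose a screening model has one coefficient for each of many offices, each estimated from $T$ applicants, and one coefficient shared by all offices. Because the link is nonlinear, the errors in the office coefficients do not cancel. Maximum likelihood typically has a bias of order $1/T$ in the shared coefficient, however many offices there are [3, 4]. A group whose predictions rest on that coefficient then has excess risk of order $1/T^2$, although its Fisher information suggests $1/N$. Constant-stepsize SGD has a further bias proportional to its stepsize [5].

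We ask whether this harm comes from the data or from the training method. For least squares, every linear contrast is asymptotically normal as soon as the largest leverage tends to zero [6]. We prove that, up to logarithms, the same condition governs logistic regression:

1. If the leverage is at most $c/\log^4N$, one estimator attains the Cramér–Rao bound of every group, with the exact leading constant (Theorem 1).
2. Under the same condition, logistic regression reduces to Gaussian linear regression on the same design (Theorem 2).
3. With no leverage condition and in any dimension, a norm bound gives a group excess risk bound that depends only on the group's eigenspectrum and size (Theorem 3).
4. At leverage $(\log N)^{-0.49}$, every estimator can miss the Cramér–Rao bound by a factor $N^{1-o(1)}$ (Theorem 4).

## 2 Related work

**Group excess risk** The analyses in [1, 7] concern the squared loss. Multi-group learning [8, 9, 10] allows more general hypotheses, but takes a family of groups as input and does not identify the leading constant of each group's risk.

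**Logistic regression in growing dimension** The classical normal approximation for maximum likelihood needs $d^2\ll N$, up to logarithms [11, 12]. For fixed designs, Jun et al. [13] prove a dimension-free bound for each contrast when the leverage is $O(1/d)$, which again forces $N\gtrsim d^2$. Firth's correction [14] removes the leading bias term, and Lin et al. [15] show that the jackknife reaches $N\gg d^{3/2}$. Iterated bootstrap corrections reach $d\le N^{\alpha}$, $\alpha<1$, for smooth functionals, but start from an estimator that already has a good Gaussian approximation [16]. For Gaussian features, the bias can be computed even when $d$ is proportional to $N$ [17]. To our knowledge, no efficient estimator was known for general designs at $N\ge d\,\mathrm{polylog}\,N$.

**Incidental parameters** Conditional likelihood eliminates nuisance parameters in specially structured logistic designs [18]. Approximate functional differencing [19] reduces their effect in panel models. We require no such structure. Our lower bound uses the moment-matching idea behind non-identification results for binary panels [20].

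**Stochastic gradients and resampling** Fast one-pass methods and prediction averaging for logistic models [21, 22, 23] target the population risk. Our basic update resamples a label while conserving a sufficient statistic. This idea appears in Creutz's demon algorithm [24] and in co-sufficient sampling [25]. Randomized Elo-type updates with a known invariant law appear in [26, 27], and keeping one working variable per example recalls dual coordinate ascent [28]. Theorem 2 is related in spirit to the asymptotic equivalence of smooth generalized linear models with Gaussian experiments [29]. Our contribution is to show that resampling produces a Gaussian observation, and then an efficient estimator, on an arbitrary design of low leverage.

## 3 Problem setup

The features $x_1,\dots,x_N\in\mathbb R^d$ are fixed and nonzero, with $N\ge8$. For random features, our results apply conditionally. The labels are independent, with $y_i\sim\mathrm{Ber}(p_i)$, $p_i:=\sigma(\langle w^*,x_i\rangle)$ and $\sigma(z):=1/(1+e^{-z})$. Write $\sigma_i':=p_i(1-p_i)$, and define the Gram and Fisher information matrices

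$$G:=\sum_i x_ix_i^T,\qquad F:=\sum_i\sigma_i'x_ix_i^T .$$

A group $m$ is any fixed feature distribution $\mathcal D_m$ with finite second moments, whose labels follow the same model. Let $H_m:=\mathbb E_{\mathcal D_m}[xx^T]$ and $F_m:=\mathbb E_{\mathcal D_m}[\sigma'(\langle w^*,x\rangle)xx^T]$. With $L_m$ the expected logistic loss on the group, the group excess risk is

$$\mathcal E_m:=\mathbb E[L_m(\hat w)]-L_m(w^*).$$

We write $\|v\|_A^2:=v^TAv$, and $\|X\|_q$ for the $L^q$ norm of a random variable.

**Exchange steps** The algorithm keeps a weight vector $w$ and working labels $a_i$, initially $a_i=y_i$. An *exchange step* on an index set $\mathcal S$, with stepsize $\gamma$, picks $i\in\mathcal S$ uniformly and performs

$$a_i'\sim\mathrm{Ber}\Big(\sigma\big(\langle w,x_i\rangle+(a_i-\tfrac12)\gamma\|x_i\|^2\big)\Big),\qquad w\leftarrow w+\gamma(a_i-a_i')x_i,\qquad a_i\leftarrow a_i'. \tag{1}$$

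This is an SGD step in which a sampled label replaces the predicted probability and is then stored.

**The estimator** The inputs are the data and the numbers $B,\tau$ from Section 4. We change coordinates so that $G=I$, and change back at the end. For constants $C_1,C_2$ depending only on $B$, set

$$\beta:=\sqrt\tau,\quad R:=\lceil C_2\log N\rceil,\quad \theta:=1/R,\quad\gamma_0:=4C_1/\beta,\quad s:=e\gamma_0\tau,\quad L:=10\log N.$$

Let $\mathrm{sp}(z):=L^{-1}\log(1+e^{Lz})$ and $\psi(z):=\mathrm{sp}(z-B-2)-\mathrm{sp}(-z-B-2)$, a smooth soft threshold.

1. *Split.* Assign each index independently to one of $\mathcal S_1,\dots,\mathcal S_R$, with probability $2\beta$ each, and otherwise to $\mathcal S_0$. Repeat until
$$\beta I\preceq\sum_{i\in\mathcal S_r}x_ix_i^T\preceq3\beta I\qquad(r=1,\dots,R). \tag{2}$$
2. *Warm up.* Set $\gamma=\gamma_0$ and draw $w\sim\mathcal N(0,\gamma I)$. For $r=1,\dots,R$, take a number of exchange steps on $\mathcal S_r$ that is uniform on $\{0,\dots,|\mathcal S_r|-1\}$. Then toss a fair coin to choose one of two operations:
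   - *smooth:* add $\mathcal N(0,\theta\gamma I)$ noise to $w$, and set $\gamma\leftarrow(1+\theta)\gamma$;
   - *shrink:* set $w\leftarrow\Phi(w):=w-\frac1{6\beta}\sum_{i\in\mathcal S_r}\psi(\langle w,x_i\rangle)x_i$.
3. *Average.* Call the current vector $w_0$. With $K:=\lceil1/s\rceil$ and $n:=|\mathcal S_0|$, take $Kn$ exchange steps on $\mathcal S_0$ and form $\bar w:=\frac1{Kn}\sum_{t=0}^{Kn-1}w_t$. Output the projection $\hat w$ of $\bar w$ onto the centered ball of radius $(B+1)\sqrt N$.

The expected cost is $O(Nd^2+Nd/\sqrt\tau)$ arithmetic operations. No information about groups is used.

## 4 Main result

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$.

**Assumption 1 (Bounded logits)** $|\langle w^*,x_i\rangle|\le B$ for every $i$.

**Assumption 2 (Leverage condition)** $G$ is invertible and $\max_i x_i^TG^{-1}x_i\le\tau\le c_B/\log^4N$, where $c_B>0$ is a small constant depending only on $B$.

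Both assumptions are invariant under linear changes of coordinates. Neither restricts the condition number or the Euclidean norm of $w^*$.

**Theorem 1** *Under Assumptions 1 and 2, let $\varepsilon:=\tau^{1/4}\sqrt{\log N}\le(\log N)^{-1/2}$. Then*

$$\hat w-w^*=F^{-1}\sum_{i=1}^N(y_i-p_i)x_i+\Delta,\qquad\|\langle v,\Delta\rangle\|_4\le C\varepsilon\|v\|_{F^{-1}}\quad\text{for every }v\in\mathbb R^d. \tag{3}$$

*Consequently:*

1. *For every group, $\mathbb E\|\hat w-w^*\|_{H_m}^2=(1\pm C\varepsilon)\operatorname{tr}(H_mF^{-1})$, and $\mathcal E_m$ is at most one eighth of this quantity.*
2. *For every group supported on points with $|\langle w^*,x\rangle|\le B$ and $x^TG^{-1}x\le\tau$,*
$$\mathcal E_m=(1\pm C\varepsilon)\cdot\tfrac12\operatorname{tr}(F_mF^{-1}).$$

The main step of the proof concerns the warm-up.

**Theorem 2** *Under Assumptions 1 and 2, let $(\gamma,w_0)$ be the output of the warm-up, in the original coordinates. Its law is within total variation distance $N^{-4}$ of the law with the same $\gamma$ and*

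$$w_0\mid\gamma\sim\mathcal N(w^*,\gamma G^{-1}).$$

*The stepsize $\gamma\le C/\sqrt\tau$ is determined by the coin tosses.*

We prove Theorems 1 and 2 in Section A.

### 4.1 Interpreting the group excess risk bound

1. *Every group is served optimally.* The Cramér–Rao inequality says that an unbiased estimator has covariance at least $F^{-1}$. Theorem 1 matches this matrix in every direction, so knowing the target group would not help such an estimator at first order.

2. *The rest of the population does no harm.* Let a group consist of $n_m$ training points that span $k$ dimensions. Then $n_mF_m\preceq F$, and so $\mathcal E_m\le(1+C\varepsilon)k/(2n_m)$. This is the classical risk of a model fitted to that group alone, and it does not involve $d$.

3. *Nearly linear sample size suffices.* Suppose the features are IID with second moment $H$ and $x^TH^{-1}x\le\kappa d$ almost surely. By the matrix Chernoff bound, Assumption 2 holds with high probability once $N\ge C\kappa d\log^4N$.

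4. *Each individual gets a confidence interval.* By (3) and the Berry–Esseen theorem, $\langle x,\hat w-w^*\rangle/\|x\|_{F^{-1}}$ tends in law to $\mathcal N(0,1)$ as $N\to\infty$, uniformly over designs and $x\ne0$. By (11) below, $F$ may be evaluated at $\hat w$.

5. *Results for linear models transfer.* The law in Theorem 2 is that of least squares on the same design with Gaussian noise of variance $\gamma$. Taking $\tau=c_B/\log^4N$ gives $\gamma=O(\log^2N)$. Any test or estimator for that Gaussian model can be run on logistic data, and its failure probability increases by at most $N^{-4}$.

## 5 Beyond the leverage condition

Assumption 2 fails when $d>N$. In that regime we use a norm bound and skip the warm-up.

**Theorem 3** *Let $d$ be arbitrary, $\|x_i\|\le1$, $\|w^*\|\le B$ and $\gamma\le1/\log N$. Draw $w_0\sim\mathcal N(0,\gamma I)$, take $\lceil1/\gamma\rceil N$ exchange steps on all the data in the original coordinates, and output the average iterate $\bar w$. Then*

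$$\mathbb E\big[(\bar w-w^*)(\bar w-w^*)^T\big]\preceq C(I+\gamma G)^{-1}.$$

*Hence every group has $\mathcal E_m\le C\operatorname{tr}\big(H_m(I+\gamma G)^{-1}\big)$. If $n_mH_m\preceq G$, as for a group of $n_m$ training points, then for every $k\ge0$,*

$$\mathcal E_m\le C\Big(\underbrace{\frac{k}{\gamma n_m}}_{\text{head}}+\underbrace{\sum_{j>k}\lambda_j(H_m)}_{\text{tail}}\Big),$$

*where $\lambda_j(H_m)$ are the eigenvalues in non-increasing order.*

Without a norm bound, a polylogarithmic leverage condition is necessary.

**Theorem 4** *There is a universal constant $C$ with the following property. For all integers $T\ge2$ and $M\ge2$, there are a design with $N=2TM$ and leverage at most $1/T$, and a group with $\operatorname{tr}(H_mF^{-1})\le C/N$ whenever Assumption 1 holds with $B=2$, such that every estimator has*

$$\mathcal E_m\ge\exp(-CT^2\log T)$$

*for some $w^*$ satisfying that assumption.*

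For $T\approx(\log N)^{0.49}$, the risk is $N^{-o(1)}$ while the Cramér–Rao bound is $O(1/N)$. We prove Theorems 3 and 4 in Section B.

## 6 Discussion and conclusion

In well-specified logistic regression, the bias that a large model imposes on a group can be removed once the leverage is polylogarithmically small. A single estimator that never sees group labels then gives each group the accuracy that its Fisher information allows.

Several limitations remain. Unlike [1], we assume that all groups share one parameter $w^*$. The guarantees hold for each fixed group, and do not cover groups selected after seeing the labels. Our constants grow at least exponentially with $B$, and we have not evaluated the algorithm empirically. The exact power of the logarithm in the leverage threshold lies between $1/2$ and $4$ and is open. So is the extension to non-canonical links, where no sufficient statistic is available to conserve.

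# A Proof of the main result

## A.1 Preliminaries

We work in coordinates with $G=I$. Write $\eta:=w-w^*$, $u_i:=\langle\eta,x_i\rangle$, $s_i:=\gamma\|x_i\|^2$ and $\pi_\gamma:=\mathcal N(w^*,\gamma I)$. We also use $\pi_\gamma$ for the density.

Since $\tau\ge d/N$, a small $c_B$ makes $N$ larger than any prescribed constant. Throughout the algorithm $\gamma\in[\gamma_0,e\gamma_0]$. We choose $C_1$ first, then $C_2$, and then $c_B$ so small that

$$s_i\le s\le\frac{\theta}{2\log N},\qquad32sL\le1,\qquad3\beta R\le\tfrac12. \tag{4}$$

Assumption 1 gives $\sigma_i'\ge c$, $cI\preceq F\preceq I$ and $\|w^*\|^2\le NB^2$. By the matrix Chernoff bound [30], one attempt at the split violates (2) with probability at most $2Rd\,e^{-\beta/(6\tau)}\le1/2$. We condition on the split.

We use two further published inequalities.

- *Gaussian log-Sobolev inequality* [31]. If $\mu=f\pi_\gamma$ is a probability measure, then $\mathrm{KL}(\mu\|\pi_\gamma)\le\frac\gamma2\mathbb E_\mu\|\nabla\log f\|^2$.
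- *Martingale Rosenthal inequality* [32]. For martingale differences $X_t$ and $q\ge2$, with a universal $C$,
$$\Big\|\sum_tX_t\Big\|_q\le Cq\Big(\Big\|\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]\Big\|_{q/2}^{1/2}+\Big(\sum_t\mathbb E|X_t|^q\Big)^{1/q}\Big).$$

**Lemma 1** *Let $\Pi:=\pi_\gamma\otimes\bigotimes_{i\in\mathcal S}\mathrm{Ber}(p_i)$. The update (1) at index $i$ resamples $(w,a)$ from $\Pi$ conditionally on $w+\gamma a_ix_i$ and the other labels. Its kernel $P_i$ is therefore a conditional expectation under $\Pi$, and is reversible.*

**Proof** The conditioning leaves two states, $(w,a_i=1)$ and $(w+\gamma x_i,a_i=0)$, which we call a *fiber*. Their odds under $\Pi$ are

$$\frac{p_i\,\pi_\gamma(w)}{(1-p_i)\,\pi_\gamma(w+\gamma x_i)}=\exp\big(\langle w,x_i\rangle+s_i/2\big).$$

Rule (1) uses these odds from either state. ∎

The next lemma replaces Gaussian integration by parts with a finite difference of step $h$. The error is exponentially small, for the same reason as in lattice smoothing [33].

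**Lemma 2** *Let $\varphi(t):=e^{-t^2/2}$. For $0<h\le1$ there are functions $r_+,r_-\ge0$ such that, for all $t$:*

- (a) $r_+(t)\varphi(t)=r_-(t+h)\varphi(t+h)$;
- (b) $|r_-(t)-r_+(t)-ht|\le he^{-10/h^2}$;
- (c) $|r_\pm(t)-1|\le3h(1+|t|)e^{h|t|/2}$.

**Proof** Let $\chi(t):=t\varphi(t)$, and define

$$\rho(t):=h\sum_{j\ge0}\chi\big(|t|+(j+\tfrac12)h\big),\qquad r_\pm(t):=\frac{\rho(t\pm h/2)}{\varphi(t)}.$$

Property (a) is immediate.

For $|t|\ge h/2$, the sums telescope to give $\rho(t-h/2)-\rho(t+h/2)=h\chi(t)$. For $|t|<h/2$, since $\chi$ is odd, the same difference equals $h\chi(t)-h\sum_{j\in\mathbb Z}\chi(t+jh)$. Differentiating the Poisson summation formula

$$\sum_{j\in\mathbb Z}\varphi(t+jh)=\frac{\sqrt{2\pi}}h\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/h^2}\cos(2\pi lt/h)$$

gives $|\sum_j\chi(t+jh)|\le32h^{-2}e^{-2\pi^2/h^2}$. As $\varphi(t)\ge e^{-1/8}$ in this range, (b) follows.

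Finally, $\rho(t)$ is a Riemann sum for $\int_{|t|}^\infty\chi=\varphi(t)$. Hence $|\rho(t)-\varphi(t)|\le h\int_{|t|}^\infty|\chi'|\le h(2+|t|)\varphi(t)$. Together with $\varphi(t\pm h/2)/\varphi(t)=e^{\mp ht/2-h^2/8}$, this gives (c). ∎

## A.2 Bounding the bias error

We show that each warm-up round contracts the divergence from $\pi_\gamma$. Fix a round with batch $\mathcal S$ of size $n$, and condition on the earlier coin tosses. At the start of the round, $w$ is independent of the labels in $\mathcal S$. Let $D$ be the KL divergence of its law from $\pi_\gamma$.

Let $\mu=f\pi_\gamma$ be the law of $w$ after the exchange steps. Define

$$J_i:=\int\Big(\sqrt{f(w+\gamma x_i)}-\sqrt{f(w)}\Big)^2\min\{\pi_\gamma(w),\pi_\gamma(w+\gamma x_i)\}\,dw,$$

$$W:=\frac1{\gamma\beta}\,\mathbb E_\mu\sum_{i\in\mathcal S}u_i^2\,\mathbf 1\{|u_i|>4B+6\}.$$

Exchange steps make the differences $J_i$ small (Lemma 3). Smoothing then reduces the divergence unless $W$ is large (Lemma 4), in which case shrinking reduces it (Lemma 5).

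**Lemma 3** *$\mathrm{KL}(\mu\|\pi_\gamma)\le D$ and $\sum_{i\in\mathcal S}\sigma_i'J_i\le9D$.*

**Proof** Let $\nu_t$ be the law of $(w,a)$ after $t$ steps and $D_t:=\mathrm{KL}(\nu_t\|\Pi)$, so that $D_0=D$. By Lemma 1,

$$\mathrm{KL}(\nu_t\|\nu_tP_i)=D_t-\mathrm{KL}(\nu_tP_i\|\Pi).$$

By convexity, the average of this quantity over $i$ is at most $D_t-D_{t+1}$. The law after the random number of steps is $\nu=\frac1n\sum_{t<n}\nu_t$. Joint convexity gives

$$\mathrm{KL}(\nu\|\Pi)\le D,\qquad\sum_i\mathrm{KL}(\nu\|\nu P_i)\le D.$$

The first claim follows by taking marginals.

Let $\nu^i$ be the $(w,a_i)$-marginal of $\nu$, and $\alpha_i:=\mu\otimes\mathrm{Ber}(p_i)$. Divergence from a product measure is superadditive. Applying this conditionally on $w$ gives $\sum_i\mathrm{KL}(\nu^i\|\alpha_i)\le D$.

The Hellinger distance, defined by $\mathsf H^2(\alpha,\alpha'):=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$, satisfies $\mathsf H^2\le\mathrm{KL}$ and contracts under kernels. Therefore

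$$\mathsf H(\alpha_i,\alpha_iP_i)\le2\mathsf H(\alpha_i,\nu^i)+\mathsf H(\nu^i,\nu^iP_i),\qquad\text{so}\qquad\sum_i\mathsf H^2(\alpha_i,\alpha_iP_i)\le9D.$$

Relative to $\pi_\gamma\otimes\mathrm{Ber}(p_i)$, the measure $\alpha_i$ has density $f$, while the density of $\alpha_iP_i$ is constant on each fiber. The two states of a fiber have weights $k_1=p_i\pi_\gamma(w)$ and $k_0=(1-p_i)\pi_\gamma(w+\gamma x_i)$. Whatever the constant, the fiber contributes at least $\frac{k_0k_1}{k_0+k_1}\big(\sqrt{f(w+\gamma x_i)}-\sqrt{f(w)}\big)^2$ to $\mathsf H^2$. The prefactor is at least $\sigma_i'\min\{\pi_\gamma(w),\pi_\gamma(w+\gamma x_i)\}$, so $\mathsf H^2(\alpha_i,\alpha_iP_i)\ge\sigma_i'J_i$. ∎

**Lemma 4** *There is $C_1=C_1(B)\ge1$ such that, under (4), the divergence $D'$ from $\pi_{(1+\theta)\gamma}$ after smoothing satisfies*

$$D'\le\min\Big\{D,\ \frac{C_1(D+N^{-9})}{\gamma\beta}+C_1W\Big\}.$$

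**Proof** The bound $D'\le D$ is data processing.

Write $\eta'=\eta+\sqrt{\theta\gamma}\,g$, with $g$ standard normal. Let $\mathbb Q$ be the joint law when $w\sim\pi_\gamma$, so that the actual law is $\mathbb P=f(w)\mathbb Q$. Put $\theta':=\theta/(1+\theta)$, and define $\zeta$ by

$$\eta=\frac{\eta'}{1+\theta}+\sqrt{\theta'\gamma}\,\zeta.$$

Under $\mathbb Q$, $\zeta$ is standard normal and independent of $\eta'$. The relative density of $\eta'$ is $\bar f:=\mathbb E_{\mathbb Q}[f\mid\eta']$. Differentiating the Gaussian kernel gives

$$\nabla\log\bar f=\frac{\mathbb E_{\mathbb P}[\zeta\mid\eta']}{(1+\theta)\sqrt{\theta'\gamma}}.$$

Set $t_i:=\langle\zeta,x_i\rangle/\|x_i\|$ and $h_i:=\sqrt{s_i/\theta'}$. By (4), $h_i^2\le1/\log N$. The log-Sobolev inequality and (2) give

$$D'\le\frac1{2\theta'}\mathbb E_{\mathbb P}\big\|\mathbb E_{\mathbb P}[\zeta\mid\eta']\big\|^2\le\frac1{2\gamma\beta}\sum_{i\in\mathcal S}\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}[h_it_i\mid\eta']\big)^2. \tag{5}$$

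Fix $i$, and abbreviate $t_i,h_i,u_i$ to $t,h,u$. Two facts follow from the definitions:

- With $\eta'$ and the other components of $\zeta$ fixed, increasing $t$ by $h$ moves $w$ to $w+\gamma x_i$.
- Under both laws, $ht$ given $w$ has distribution $\mathcal N(u,s_i/\theta)$, and $s_i/\theta\le1$.

Take $r_\pm$ from Lemma 2. Define $\mathbf 1_\pm:=\mathbf 1\{|u\pm s_i/2|\le4B+7\}$ and

$$Y:=r_-(t)\mathbf 1_--r_+(t)\mathbf 1_+.$$

If $|u|\le4B+6$, then $|ht-Y|\le N^{-10}$ by (b). Otherwise, (c) gives $r_\pm\le4e^{2|ht|}$, and the second fact yields $\mathbb E_{\mathbb P}[(ht-Y)^2\mid w]\le Cu^2$. Thus

$$\mathbb E_{\mathbb P}(ht-Y)^2\le N^{-20}+C\,\mathbb E_\mu\big[u^2\mathbf 1\{|u|>4B+6\}\big]. \tag{6}$$

Now let $f^+(w):=f(w+\gamma x_i)$. Substituting $t\mapsto t+h$ in the first term of $Y$ and using (a),

$$\mathbb E_{\mathbb Q}[fY\mid\eta']=\mathbb E_{\mathbb Q}[(f^+-f)\,r_+\mathbf 1_+\mid\eta'].$$

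With $\ell:=\min\{1,\varphi(t+h)/\varphi(t)\}$, the same substitution shows that $\mathbb E_{\mathbb Q}[(\sqrt{f^+}+\sqrt f)^2\ell\mid\eta']\le4\bar f$. By the conditional Cauchy–Schwarz inequality,

$$\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}[Y\mid\eta']\big)^2=\mathbb E_{\mathbb Q}\frac{(\mathbb E_{\mathbb Q}[fY\mid\eta'])^2}{\bar f}\le4\,\mathbb E_{\mathbb Q}\Big[\big(\sqrt{f^+}-\sqrt f\big)^2\frac{r_+^2\mathbf 1_+}{\ell}\Big]\le CJ_i. \tag{7}$$

For the last step, note that $r_+^2/\ell\le Ce^{5|ht|}$. Where $\mathbf 1_+=1$, this has conditional mean at most $C$ given $w$, and $\pi_\gamma(w)/\pi_\gamma(w+\gamma x_i)=e^{u+s_i/2}\le C$.

Inserting (6) and (7) into (5), and applying Lemma 3 with $\sigma_i'\ge c$, proves the lemma. ∎

**Lemma 5** *The divergence $D''$ from $\pi_\gamma$ after shrinking satisfies $D''\le D-W/24+CN^{-9}/(\gamma\beta)$.*

**Proof** We have $0\le\psi'\le1$, so (2) gives $I/2\preceq\nabla\Phi\preceq I$. Thus $\Phi$ is a diffeomorphism, and

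$$D''=\mathrm{KL}(\mu\|\pi_\gamma)+\mathbb E_\mu\Big[\frac{\|\Phi(w)-w^*\|^2-\|\eta\|^2}{2\gamma}-\log\det\nabla\Phi(w)\Big].$$

Write $z_i:=\langle w,x_i\rangle$, $\psi_i:=\psi(z_i)$ and $\psi_i':=\psi'(z_i)$. We use $\|\sum_i\psi_ix_i\|^2\le3\beta\sum_i\psi_i^2$ and $-\log\det\nabla\Phi\le2\operatorname{tr}(I-\nabla\Phi)$ to obtain

$$D''\le D-\frac1{24\gamma\beta}\,\mathbb E_\mu\sum_{i\in\mathcal S}\big(4u_i\psi_i-\psi_i^2-8s_i\psi_i'\big).$$

We bound each summand from below. By symmetry, it suffices to consider two cases.

- If $|z_i|<B+1$, then $|u_i|\le2B+1$ and $|\psi_i|,\psi_i'\le2e^{-L}$. The summand is at least $-CN^{-10}$.
- If $z_i\ge B+1$, then $u_i\ge z_i-B\ge1$ and $\frac12\mathrm{sp}(z_i-B-2)\le\psi_i\le u_i$. Since $\mathrm{sp}'\le L\,\mathrm{sp}$, we also have $\psi_i'\le4L\psi_i$. By (4), the summand is at least $2u_i\psi_i\ge0$. If moreover $u_i>4B+6$, then $\psi_i\ge u_i-2B-3\ge u_i/2$, and the summand is at least $u_i^2$.

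Summing over $i$ proves the lemma. ∎

**Proof of Theorem 2** Recall that $\gamma\beta\ge4C_1$. If $C_1W\le D/4$, Lemma 4 gives $D'\le D/2+N^{-9}$. Otherwise, Lemma 5 gives $D''\le(1-\frac1{96C_1})D+CN^{-9}$. In both cases the other operation yields at most $D+CN^{-9}$. Hence

$$\tfrac12(D'+D'')\le\Big(1-\frac1{192C_1}\Big)D+CN^{-9}.$$

Initially $D=\|w^*\|^2/(2\gamma_0)\le NB^2$. For $C_2$ large, the divergence after $R$ rounds, averaged over the coins, is at most $CN^{-9}\le N^{-8}$. Pinsker's inequality completes the proof. ∎

## A.3 Bounding the variance error

We now analyze averaging from an exactly Gaussian start. The next lemma uses neither Assumption 1 nor $G=I$, and its constant is universal.

**Lemma 6** *Let $|\mathcal S|=n\le N$, let $s_i\le s\le1/\log N$ for $i\in\mathcal S$, and let $K=\lceil1/s\rceil$. Start from $w_0\sim\pi_\gamma$, independent of the labels in $\mathcal S$, and let $\bar w$ be the average of $w_0,\dots,w_{Kn-1}$. With $F_{\mathcal S}:=\sum_{i\in\mathcal S}\sigma_i'x_ix_i^T$,*

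$$(F_{\mathcal S}+I/\gamma)(\bar w-w^*)=\frac{w_0-w^*}\gamma+\sum_{i\in\mathcal S}(y_i-p_i)x_i+Z, \tag{8}$$

*where, for all $b\in\mathbb R^d$ and $2\le q\le2/s$,*

$$\|\langle b,Z\rangle\|_q\le Cq\sqrt s\,\Big(\sum_{i\in\mathcal S}\langle b,x_i\rangle^2\Big)^{1/2}.$$

**Proof** By Lemma 1, the states $\omega_t=(w_t,a_t)$ form a stationary reversible chain with law $\Pi$. For each $i$, apply Lemma 2 with $h=\sqrt{s_i}$, and evaluate $r_\pm$ at the standard normal variable $u_i/h$. Define

$$A_i:=p_i(1-a_i)r_--(1-p_i)a_ir_+,\qquad\kappa_i:=(1-p_i)r_++p_ir_-,\qquad e_i:=r_--r_+-u_i.$$

In the coordinates $(u_i/h,a_i)$, a fiber consists of $(t,1)$ and $(t+h,0)$, with weights $p_i\varphi(t)$ and $(1-p_i)\varphi(t+h)$. Properties (a), (b) and (c) therefore give

$$P_iA_i=0,\qquad|e_i|\le\sqrt s\,N^{-10},\qquad\|\kappa_i-1\|_q\le C\sqrt{qs},\qquad\|A_i\|_q\le C. \tag{9}$$

Checking both values of $a_i$ shows that $A_i=\sigma_i'(u_i+e_i)-(a_i-p_i)\kappa_i$. Multiplying by $x_i$ and summing,

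$$(F_{\mathcal S}+I/\gamma)\eta=\Big[\frac\eta\gamma+\sum_i(a_i-p_i)x_i\Big]+\sum_i\big[A_i+(a_i-p_i)(\kappa_i-1)-\sigma_i'e_i\big]x_i. \tag{10}$$

Every exchange step conserves the first bracket. Averaging (10) over time gives (8), with $Z$ the time average of the last sum. Put $b_i:=\langle b,x_i\rangle$ and $V:=(\sum_ib_i^2)^{1/2}$. We bound the three parts of $\langle b,Z\rangle$ in turn.

*The $e_i$ terms.* By (9) and Cauchy–Schwarz, they contribute at most $\sqrt s\,V$.

*The $\kappa_i$ terms.* Under $\Pi$ and given $w$, the variables $a_i-p_i$ are independent, centered and bounded by one. Hoeffding's moment bound and Minkowski's inequality give

$$\Big\|\sum_ib_i(a_i-p_i)(\kappa_i-1)\Big\|_q\le C\sqrt q\,\Big(\sum_ib_i^2\|\kappa_i-1\|_q^2\Big)^{1/2}\le Cq\sqrt s\,V.$$

The time average obeys the same bound.

*The $A_i$ terms.* We use a forward–backward martingale decomposition, as in [34]. Let $A:=\sum_ib_iA_i$, let $i_t$ be the index chosen at step $t$, and set $X_t:=nb_{i_t}A_{i_t}(\omega_{t-1})$.

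Given the past, $X_t$ has mean $A(\omega_{t-1})$. Given $\omega_t$ and the future, reversibility shows that $i_t$ is uniform and $\omega_{t-1}\sim P_{i_t}(\omega_t,\cdot)$, so $X_t$ has mean zero by (9). Hence

$$\sum_{t=1}^{Kn}A(\omega_{t-1})=\sum_{t=1}^{Kn}X_t-\sum_{t=1}^{Kn}\big(X_t-A(\omega_{t-1})\big)$$

is a backward martingale minus a forward martingale.

Their conditional variances are at most $n\sum_ib_i^2(P_iA_i^2)(\omega_t)$ and $n\sum_ib_i^2A_i^2(\omega_{t-1})$, respectively. Each has $L^{q/2}$ norm at most $CnV^2$. The increments have $q$-th absolute moments at most $C^qn^{q-1}V^q$. By Rosenthal's inequality, the time average of $A$ has $L^q$ norm at most

$$Cq\,(K^{-1/2}+K^{1/q-1})\,V\le Cq\sqrt s\,V.\qquad∎$$

## A.4 Combining the errors

**Proof of Theorem 1** Let $\Sigma:=(F_{\mathcal S_0}+I/\gamma)^{-1}$, $\xi_0:=\sum_{i\in\mathcal S_0}(y_i-p_i)x_i$ and $\xi:=\sum_{i=1}^N(y_i-p_i)x_i$. Decompose

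$$\Delta=\underbrace{\hat w-w^*-\Sigma\xi_0}_{\Delta_1}+\underbrace{\Sigma\xi_0-F^{-1}\xi}_{\Delta_2}.$$

By (2) and (4), the operator norms satisfy $\|\Sigma\|\le C$ and $\|\Sigma-F^{-1}\|\le C(\beta R+1/\gamma)\le C\beta R$. Since $cI\preceq F\preceq I$, it suffices to prove $\|\langle v,\Delta\rangle\|_4\le C\varepsilon$ for unit vectors $v$.

Given the coins, $\langle v,\Delta_2\rangle$ is a linear combination of the $y_i-p_i$. Its squared coefficients sum to

$$\sum_{i\in\mathcal S_0}\langle(\Sigma-F^{-1})v,x_i\rangle^2+\sum_{i\notin\mathcal S_0}\langle F^{-1}v,x_i\rangle^2\le C\beta R.$$

Thus $\|\langle v,\Delta_2\rangle\|_4\le C\sqrt{\beta R}\le C\varepsilon$.

The term $\Delta_1$ depends on the warm-up only through $(\gamma,w_0)$, which is independent of the labels in $\mathcal S_0$. Because of the final projection, $\|\Delta_1\|\le C\sqrt N$ always. Let $\mathbb Q$ be the law of the averaging stage when $w_0\mid\gamma\sim\pi_\gamma$. By Theorem 2, the actual law is within total variation distance $N^{-4}$ of $\mathbb Q$.

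Under $\mathbb Q$ and given $\gamma$, each $\langle\bar w-w^*,x_i\rangle$ is an average of $\mathcal N(0,s_i)$ variables, and so is sub-Gaussian with variance proxy $s$. With probability at least $1-2N^{-5}$,

$$\max_{i\le N}|\langle\bar w-w^*,x_i\rangle|\le\sqrt{12s\log N}\le\min\{1,C\varepsilon\}. \tag{11}$$

On this event $\|\bar w\|\le(B+1)\sqrt N$, so $\hat w=\bar w$. Lemma 6 with $q=4$ now gives

$$\mathbb E\langle v,\Delta_1\rangle^4\le\mathbb E_{\mathbb Q}\Big\langle\Sigma v,\frac{w_0-w^*}\gamma+Z\Big\rangle^4+CN^{-2}\le C(\gamma_0^{-2}+s^2+N^{-2})\le C\tau.$$

This proves (3).

The leading term of (3) has covariance $F^{-1}$. So for any $x$, the logit error $z:=\langle\hat w-w^*,x\rangle$ satisfies

$$\mathbb Ez^2=(1\pm C\varepsilon)\|x\|_{F^{-1}}^2,\qquad\mathbb E|z|^3\le C\|x\|_{F^{-1}}^3.$$

By Taylor's theorem, the excess logistic loss at $x$ is at most $z^2/8$, and differs from $\frac12\sigma'(\langle w^*,x\rangle)z^2$ by at most $|z|^3$. Integrating over $\mathcal D_m$ gives part 1. In part 2 we also have $\sigma'(\langle w^*,x\rangle)\ge c$ and $\|x\|_{F^{-1}}\le C\sqrt\tau\le C\varepsilon$, so the cubic term is absorbed into the relative error. ∎

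# B Proofs for Section 5

**Proof of Theorem 3** Let $\Sigma:=(F+I/\gamma)^{-1}$, fix $v$, and put $b:=\Sigma v$. Since $F\succeq cG$, we have $\|b\|^2/\gamma+\|b\|_G^2\le C\|v\|_\Sigma^2$.

Let $\mathbb Q$ be the law of the run started from $w_0\sim\pi_\gamma$. Apply Lemma 6 with $s=\gamma$ and $q=2/\gamma$. The first two terms on the right of (8) are sub-Gaussian, so

$$\|\langle v,\bar w-w^*\rangle\|_{L^q(\mathbb Q)}\le C(\sqrt q+q\sqrt\gamma)\|v\|_\Sigma\le C\gamma^{-1/2}\|v\|_\Sigma.$$

The actual law $\mathbb P$ differs from $\mathbb Q$ only in the mean of $w_0$. As $\gamma\le1/2$,

$$\Big\|\frac{d\mathbb P}{d\mathbb Q}\Big\|_{L^{1/(1-\gamma)}(\mathbb Q)}=\exp\Big(\frac{\|w^*\|^2}{2(1-\gamma)}\Big)\le e^{B^2}.$$

Hölder's inequality gives $\mathbb E_{\mathbb P}\langle v,\bar w-w^*\rangle^2\le C\|v\|_\Sigma^2/\gamma\le Cv^T(I+\gamma G)^{-1}v$, which is the matrix bound.

The group bounds follow from $\mathcal E_m\le\frac18\mathbb E\|\bar w-w^*\|_{H_m}^2$ and, when $n_mH_m\preceq G$, from

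$$\operatorname{tr}\big(H_m(I+\gamma G)^{-1}\big)\le\sum_j\frac{\lambda_j(H_m)}{1+\gamma n_m\lambda_j(H_m)}.\qquad∎$$

**Proof of Theorem 4** All constants here are universal. Let $d=M+1$, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $a:=(T+2)/(T+1)$. For $j\le M$, block $j$ contains $T$ copies of $\mathbf e_j$ and $T$ copies of $a\mathbf e_j+\mathbf e_d$. Each point is repeated $T$ times, so its leverage is at most $1/T$.

The group is the point mass at $\mathbf e_d$. This vector is a linear combination of the training features with coefficients $-a/(TM)$ and $1/(TM)$. Hence $\mathbf e_d^TG^{-1}\mathbf e_d\le(1+a^2)/(TM)\le6/N$, and $\operatorname{tr}(H_mF^{-1})\le C/N$.

We construct two priors, with $w_d^*=0$ and $w_d^*=\delta>0$, that induce the same law on the labels. Write $w_j^*=(T+1)\log t$ with $t\in\mathcal J:=[1,1+\frac1{T+1}]$, so that $w_j^*\in[0,1]$. When $w_d^*=\delta$, a label pattern with $k$ and $l$ ones in the two halves of block $j$ has probability

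$$\frac{t^{\,n(k,l)}e^{l\delta}}{Z_\delta(t)},\qquad n(k,l):=(T+1)k+(T+2)l,$$

where $Z_\delta$ is the normalizer. The exponents $n(k,l)$ for $0\le k,l\le T$ are distinct, because $n(k,l)\equiv l\pmod{T+1}$. They are at most $U:=T(2T+3)$.

Let $\mu_0$ be the uniform distribution on $\mathcal J$. Define a linear functional $\Lambda$ on polynomials of degree at most $U$ by

$$\Lambda(t^{n(k,l)}):=(e^{-l\delta}-1)\int t^{n(k,l)}d\mu_0,$$

and by zero on the other monomials. Its values on monomials are at most $T2^U\delta$ in absolute value.

Let $Q_0,\dots,Q_U$ be the orthonormal Legendre polynomials for $\mu_0$. They satisfy $|Q_r|\le\sqrt{2r+1}$ on $\mathcal J$, and the absolute values of the coefficients of $Q_r$ sum to at most $(CT)^r$. So $g:=\sum_r\Lambda(Q_r)Q_r$ represents $\Lambda$, and $|g|\le(C'T)^U\delta$ on $\mathcal J$ for some $C'\ge1$.

Choose $\delta:=(C'T)^{-U}$. Then $\mu_1:=(1+g)\mu_0$ is a nonnegative measure, and

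$$\int t^{n(k,l)}e^{l\delta}d\mu_1=\int t^{n(k,l)}d\mu_0\qquad\text{for all }k,l.$$

Under the first prior, set $w_d^*=0$ and draw each block's $t$ independently from the normalization of $Z_0\mu_0$. Under the second, set $w_d^*=\delta$ and use $Z_\delta\mu_1$. By the last display, the two laws of a block's labels are proportional, and therefore equal. All logits lie in $[0,2]$.

An estimator's predicted probability at $\mathbf e_d$ thus has the same law under both priors, while the true probabilities are $1/2$ and $\sigma(\delta)$. By Pinsker's inequality, its excess risk averaged over the two priors is at least

$$\tfrac12\big(\sigma(\delta)-\tfrac12\big)^2\ge c\delta^2\ge\exp(-CT^2\log T).\qquad∎$$
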